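# Daedalus: Paying as if the Ground Truth Were Known in Mobile Crowd Sensing Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobile crowd sensing (MCS) platforms buy measurements whose true values they never learn. The Theseus mechanism of Jin, Su, and Nahrstedt therefore scores a worker against a *reference worker*. We ask how much of the ground truth $N$ reference workers can replace on a task, when their Gaussian noise levels are unknown and unequal. We prove that a contract written in terms of the ground truth can be paid exactly, in expectation, if and only if it is a polynomial in the ground truth of degree less than $2^N$. An explicit mechanism, named Daedalus, attains this degree under all independent symmetric errors with enough moments. For Lipschitz contracts, the optimal bias is $\Theta(1/\sqrt{2^N\log N})$. In the sensing game of Theseus, the least overpayment that makes maximum effort dominant and individually rational, without any prior, is $(\Theta(1)/\log N)^{2^N}$. The lower bounds hold for all payments computed from the data.

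## 1 Introduction

MCS systems collect readings of air quality, noise, and traffic from workers who decide for themselves how carefully to measure. A platform that knew the ground truth could choose any reward for accuracy. For example, a penalty on absolute error would exactly reimburse a sensing cost that is linear in the standard deviation, which is the cost studied in [1].

Without the ground truth, Theseus [1] penalizes the squared distance to one reference worker. The square is convenient because the reference worker's noise only adds a constant. However, it fixes the shape of the reward, so accurate workers are overpaid. Setting the constant also requires a prior on workers' quality.

This raises the question of *which contracts a platform can honor with $N$ reference workers in place of the ground truth*. Substituting the output of a truth discovery algorithm leaves a bias of order $N^{-1/2}$. Multiplying the data of distinct workers handles polynomials of degree $N$. We show that both approaches are exponentially far from optimal.

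The contributions are as follows.

- **Exact payments.** Each reference worker doubles the available degree. The contracts that can be paid without bias are exactly the polynomials of degree less than $2^N$ (Theorem 1).
- **Approximate payments.** We determine the optimal bias for Lipschitz contracts up to absolute constants (Theorems 2 and 3).
- **Overpayment.** We find the exact optimum among mechanisms whose expected payment depends only on the worker's own effort (Theorem 4). We then find the optimal rate among all mechanisms, which is strictly better (Theorem 5).

## 2 Related Work

Peer prediction [2] pays workers by comparing their reports. For workers who choose their noise level, Cai, Daskalakis, and Papadimitriou [3] use quadratic payments to extract all surplus when abilities are known. Theseus [1] allows private abilities with a known prior. Proxy scoring rules [4] insert an unbiased proxy into a quadratic score. Surrogate scoring rules [5] recover ground-truth scores for binary events, using error rates that are known or learned from many tasks. For finite signal spaces, Aznag et al. [6] show that $k$ samples yield exactly the polynomials of degree at most $k$ in the report distribution.

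A second line of work concerns unbiased estimation. Halmos [7] showed that the $k$th power of a mean needs $k$ samples when the noise is unrestricted. Grubbs [8] estimated an instrument's variance by comparing it with other instruments. Richer functions can be handled with a known noise law [9, 10], replicates of equal variance [11], or a random number of samples [12]. Work on unknown unequal variances, such as [13], estimates the mean itself. We are not aware of an earlier exponential degree bound or optimal bias rate in this setting.

Our proofs borrow several classical ideas. These are the heat equation as an obstruction to identifiability [14], Malgrange's duality between approximation and divisibility [15], and the logarithmic loss in adding weak-$L^1$ functions [16]. We also use cutoffs built by repeated convolution [17] and Stam's projection argument for Fisher information [18], extended to higher derivatives by Bobkov [19].

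## 3 Preliminaries

### 3.1 System Overview

We consider one task with ground truth $\theta\in\mathbb R$, and treat several tasks in Section 6.4. The worker being paid has index $0$ and submits $X$. The other $N\ge1$ workers submit $Y=(Y_1,\dots,Y_N)$. As in [1], errors are independent centered Gaussians with standard deviations $\delta_j\in[\underline\delta,\overline\delta]$, where $0<\underline\delta<\overline\delta$. The platform knows only this range. We write

$$v_j=\delta_j^2/2,\qquad I=[a,b]=[\underline\delta^2/2,\ \overline\delta^2/2],\qquad w=b-a,$$

$$v=(v_1,\dots,v_N),\qquad D=2^{N-1},\qquad L=\ln(N+1).$$

Constants $K,K_0$ are absolute, and constants $\rho,\rho_1,\rho_2$ depend only on $a,b$. All are positive, and $K$ and $\rho$ may change between occurrences. For a multi-index $\alpha$, we put $\alpha^\alpha=\prod_j\alpha_j^{\alpha_j}$, with $0^0=1$.

**Definition 1 (Payment Mechanism).** A payment mechanism is a real Borel function $p(x,y)$ whose expectations below converge absolutely for all parameter values.

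Randomized mechanisms are covered by averaging over their randomness. Realized payments may be negative, as they may be under the Theseus formula.

### 3.2 Game Theoretic Model

Each worker has a private smallest noise level in $I$. She chooses any level between it and $b$, and submits her measurement. Her cost is the linear cost of [1],

$$C(v_0)=c_2-c_1\delta_0=c_2-c_1\sqrt{2v_0},$$

with known $c_1,c_2>0$. Her expected utility is $r(\theta,v_0,v)=\mathbb E\,p(X,Y)-C(v_0)$.

### 3.3 Design Objectives

**Definition 2 (Bias).** A contract is a Borel function $\phi(x,\theta)$. The bias of $p$ for $\phi$ is

$$\sup_{x,\theta\in\mathbb R,\ v\in I^N}\big|\mathbb E\,p(x,Y)-\phi(x,\theta)\big|.$$

Because the supremum includes $x$, a bias bound covers every behavior of worker $0$ that is independent of the others' errors, including misreporting.

**Definition 3 (Overpayment).** A mechanism is *robust* if, on $\mathbb R\times I^{N+1}$, the utility $r$ is nonnegative and strictly decreasing in $v_0$. Its overpayment is $\sup r$. We let $\mathrm{OPT}_N$ be the infimum of the overpayment over robust mechanisms.

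Under a robust mechanism, every worker is willing to participate and strictly prefers maximum effort, whatever effort the others choose.

## 4 Mathematical Formulation

We first describe the functions that can be expected payments. For $t\in\mathbb C^n$ and $\sigma\in\{\pm1\}^n$, put $Z_\sigma=\sum_j\sigma_j\sqrt{t_j}$ and

$$P_n(z,t)=\prod_{\sigma}(z-Z_\sigma).$$

This is a real polynomial in $(z,t)$, monic of degree $2^n$ in $z$.

**Lemma 1.** *Consider $n$ workers.*

*(i) Every expected payment $u(\theta,v)$ is smooth on $\mathbb R\times(a,b)^n$ and satisfies $P_n(\partial_\theta,\partial_v)u=0$.*

*(ii) Every real polynomial solution of this equation is the expectation of a polynomial payment.*

*Proof.* (i) Give each worker a separate mean $\theta_j$, and let $U$ be the resulting expectation. For $v_j<b$, the Gaussian density and its parameter derivatives are dominated, locally uniformly, by multiples of the density with $\theta_j=0$ and $v_j=b$. Thus $U$ is smooth and $\partial_{v_j}U=\partial_{\theta_j}^2U$. Since $P_n(\sum_jz_j,z_1^2,\dots,z_n^2)=0$ identically, we get $P_n(\sum_j\partial_{\theta_j},\partial_v)U=0$. Now set every $\theta_j=\theta$.

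(ii) A polynomial $p$ has expectation

$$\mathcal Ep=\Big[\exp\Big(\theta\sum_j\partial_j+\sum_jv_j\partial_j^2\Big)p\Big](0).$$

The map $\mathcal E$ preserves homogeneous degree if each $v_j$ has degree two. On a fixed degree, every linear functional has the form $u\mapsto[R(\partial_\theta,\partial_v)u](0)$ with $R$ homogeneous.

Suppose this functional annihilates the image of $\mathcal E$. Then $R(\sum_jz_j,z_1^2,\dots,z_n^2)=0$, so $R(\cdot,t)$ vanishes at every $Z_\sigma$. These $2^n$ points are distinct for generic $t$, so division in $z$ shows that $P_n$ divides $R$. The functional therefore annihilates every solution. Finite-dimensional duality, applied degree by degree, proves the claim. ∎

For $n=N$, define the homogeneous polynomial of degree $D$

$$Q(s,t)=\prod_{\sigma:\,\sigma_1=1}(s-Z_\sigma^2).$$

It satisfies

$$P_N(z,t)=Q(z^2,t),\qquad P_{N+1}\big(0,(s,t)\big)=Q(s,t)^2,\qquad Q(s,0)=s^D.\tag{1}$$

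Both design objectives are now approximation problems. The variable is the expected payment, the constraint is the equation in Lemma 1, and the target is either $\phi(x,\cdot)$ or $C$.

## 5 Proposed Payment Mechanism

For $0\le k<d$, let

$$\gamma_{d,k}=\sum_{i=0}^{d-1-k}\binom{d-1+i}{i}2^{1-d-i}.$$

Daedalus uses each reference worker to halve the degree of the contract.

> **Algorithm 1: Daedalus Payment Mechanism**
>
> **Input:** data $x,y_1,\dots,y_N$, and a contract $\phi$ of degree less than $2^N$ in $\theta$.
>
> 1. Set $f_0(\theta)=\phi(x,\theta)$, with $\theta$ a formal variable.
> 2. For $j=1,\dots,N$, set $d=2^{N-j}$ and
> $$f_j(\theta)=\sum_{k<d}\gamma_{d,k}\,f_{j-1}^{(k)}(y_j)\,\frac{(\theta-y_j)^k}{k!}.$$
> 3. Pay the constant $f_N$.

**Theorem 1.** *A contract admits a mechanism with zero bias if and only if, for every $x$, it is a polynomial in $\theta$ of degree less than $2^N$. For such contracts, Daedalus is unbiased whenever the reference workers' errors are independent, symmetric about zero, and have finite moments of order $2^N$.*

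*Proof.* If the bias is zero, then $\mathbb E\,p(x,Y)$ does not depend on $v$. Lemma 1(i) gives $\partial_\theta^{2^N}\phi=0$.

For the converse, consider

$$h_k(z)=\frac{z^k}{k!}(1-z)^d\sum_{i=0}^{d-1-k}\binom{d-1+i}{i}z^i.$$

This polynomial has degree less than $2d$, equals $z^k/k!+O(z^d)$ at $0$, and vanishes to order $d$ at $1$. By uniqueness of Hermite interpolation, every polynomial $g$ of degree less than $2d$ satisfies

$$g(z)=\sum_{k<d}\big[g^{(k)}(0)h_k(z)+(-1)^kg^{(k)}(1)h_k(1-z)\big].$$

Take $g(z)=f(\theta-\varepsilon+2\varepsilon z)$ and $z=1/2$. For $\deg f<2d$ and all $\theta,\varepsilon$, we obtain

$$f(\theta)=\frac12\sum_{y=\theta\pm\varepsilon}\ \sum_{k<d}\gamma_{d,k}f^{(k)}(y)\frac{(\theta-y)^k}{k!}.$$

Each $f_j$ has total degree less than $2^N$ in $(\theta,y)$, so it is integrable. At the true $\theta$, symmetry and the last identity give

$$\mathbb E[f_j(\theta)\mid Y_1,\dots,Y_{j-1}]=f_{j-1}(\theta).$$

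Hence $\mathbb Ef_N=\phi(x,\theta)$. ∎

For $N=2$, the payment is $\phi(x,y_1)+\frac12(y_2-y_1)\,\partial_\theta\phi(x,y_1)$. It is unbiased for every cubic contract. For squared error it reduces to Grubbs' product $(x-y_1)(x-y_2)$.

## 6 Parameterization

Neither absolute error nor the cost $C$ is a polynomial, so we must choose how to approximate them. Section 6.1 proves one estimate for upper bounds and one for lower bounds. Sections 6.2 and 6.3 apply them to our two objectives.

### 6.1 Two Estimates

**Lemma 2.** *Let $s\ne0$ and $\kappa\in\{1,2\}$. Suppose that $H$ and $H/Q(s,\cdot)^\kappa$ are entire on $\mathbb C^N$, and that $|H(t)|\le\max_{v\in I^N}|e^{t\cdot v}|$. Then*

$$|H(0)|\le\Big(\frac{41\,w|s|}{DL}\Big)^{\kappa D}.$$

*Proof.* We restrict $H$ to a disc on which it is forced to have many zeros. Let $\omega_j=e^{\pi ij/N}$ and $h_j(\zeta)=(\omega_j+\zeta)/(\omega_j-\zeta)$. Both $h_j$ and $1/h_j$ have positive real part in the unit disc and equal $1$ at the origin.

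For $|\zeta|=1$, the $k$th nearest $N$th root of unity is within $\pi k/N$ of $\zeta^2$. Thus, away from the poles,

$$\sum_j|h_j-1/h_j|=\sum_j\frac4{|\omega_j^2-\zeta^2|}\ge\frac{4N}\pi\sum_{k=1}^N\frac1k\ge NL.\tag{2}$$

Given $\lambda_j>0$, put $F_j=\lambda_j(h_j-1/h_j)$ and

$$G=H(F)\exp\Big(-\sum_j\lambda_j(bh_j-a/h_j)\Big).$$

The growth assumption gives $|G|\le1$ in the disc, and $G(0)=H(0)e^{-w\sum_j\lambda_j}$.

The rational function $q=Q(s,F)$ has no poles in the open disc, and $q^\kappa$ divides $G$ there. Dividing $G$ by Blaschke factors yields $|G(0)|\le\prod|\zeta_k|^\kappa$, where $\zeta_k$ runs over the zeros of $q$ in the disc. Since $q(0)=s^D$, Jensen's formula gives

$$\ln|H(0)|\le w\sum_j\lambda_j+\kappa D\ln|s|-\kappa\int_{|\zeta|=1}\ln|q|\,\frac{|d\zeta|}{2\pi}.\tag{3}$$

We average (3) over $\lambda_j=Dg_j^2/(wN)$, where the $g_j$ are independent standard Gaussians. Fix $\zeta$ on the circle. Then $q(\zeta)$ is a product of $2D$ factors $\sqrt s-\sum_j\sigma_jg_jz_j$, where the $z_j$ are deterministic and $\sum_j|z_j|^2\ge DL/w$ by (2). The real or imaginary part of each factor is Gaussian with variance at least $DL/(2w)$.

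A Gaussian $W$ of variance one, with any mean, has density below $1/2$. Hence $\mathbb E\ln|W|\ge\frac12\int_{-1}^1\ln|x|\,dx=-1$, and

$$\mathbb E\ln|q(\zeta)|\ge D\ln\frac{DL}{2e^2w}.$$

The same density bound controls the negative parts uniformly in $\zeta$, so the two averages can be exchanged. As $w\sum_j\mathbb E\lambda_j=D$ and $2e^3<41$, the lemma follows. ∎

For the lower bounds, decompose

$$R(t)=Q(1,t)\Big(1+\sum_jt_j\Big)^D=\sum_{k=0}^{2D}R_k(t),$$

where $R_k$ is homogeneous of degree $k$ and $R_0=1$.

**Lemma 3.** *There is a smooth probability density $\chi$, compactly supported in $(a,b)$, such that*

$$\big\|R_k(\partial)\chi^{\otimes N}\big\|_1\le(K_0DL/w)^k\quad(0\le k\le2D),\tag{4}$$

$$\big\|Q(\partial)^2\chi^{\otimes(N+1)}\big\|_1\le(K_0DL/w)^{2D}.\tag{5}$$

*Proof.* **Construction.** Let $\beta$ be the density proportional to $e^{-1/(x(1-x))}$ on $(0,1)$, and let $J=\int\beta'^2/\beta<\infty$. Put $m=\lceil D/N\rceil$ and

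$$\ell_i=\frac{w}{4L(i+m)}\qquad(1\le i\le2D+m).$$

Then $\sum_i\ell_i\le\frac w{4L}\ln(2N+2)\le w/2$. Let $\chi$ be the density of $V=a+w/4+\sum_i\ell_iW_i$, where the $W_i$ are independent with density $\beta$.

Fix $1\le k\le2D$. For each $k$-element set $B\subseteq\{1,\dots,k+m\}$, define

$$\Pi_B=\prod_{i\in B}\frac{\beta'(W_i)}{\ell_i\,\beta(W_i)}.$$

Integration by parts gives $\mathbb E[\Pi_B\mid V]=\chi^{(k)}(V)/\chi(V)$. The $\Pi_B$ are orthogonal, with second moments at most $(A(k+m))^{2k}$, where $A=8\sqrt J\,L/w$. There are $\binom{k+m}k\ge((k+m)/k)^k$ of them. Averaging them and conditioning on $V$ shows that

$$J_k:=\int_{\chi>0}\frac{(\chi^{(k)})^2}{\chi}\le A^{2k}\big(k(k+m)\big)^k.\tag{6}$$

This also holds for $k=0$.

**Proof of (4).** For complex $z$, we have $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$. Over the signs, $Z_\sigma^2$ has average $\sum_jt_j$, and $|Z_\sigma|^4$ has average at most $3\|t\|_1^2$. The linear terms from the two factors of $R$ cancel, so

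$$|R(t)|\le\exp(2D\|t\|_1^2).$$

Let $R_\alpha$ be the coefficient of $t^\alpha$, with $|\alpha|=k\ge1$. Cauchy's estimate with radii $\alpha_j/\sqrt{kD}$ gives

$$|R_\alpha|\le e^{2k}(kD)^{k/2}/\alpha^\alpha.$$

Put $\psi=\chi^{\otimes N}$. Since $\int\chi^{(i)}=0$ for $i\ge1$, the functions $\partial^\alpha\psi/\psi$ are orthogonal in $L^2(\psi)$ when the multi-indices have different supports. At most $2^k$ multi-indices of size $k$ share a support. By Cauchy–Schwarz and (6),

$$\|R_k(\partial)\psi\|_1^2\le2^k\sum_{|\alpha|=k}R_\alpha^2\prod_jJ_{\alpha_j}\le(2e^4kDA^2)^k\sum_{|\alpha|=k}\prod_j\binom{\alpha_j+m}{\alpha_j}.$$

The last sum equals $\binom{k+N(m+1)-1}{k}$. Since $N\le D$, we have $N(m+1)\le3D$, so the sum is at most $(5eD/k)^k$. This proves (4).

**Proof of (5).** The AM–GM inequality gives $|Q(s,t)|\le(|s|+\|t\|_1)^D$. By Cauchy's estimate with radii $\alpha_j$, the coefficient of $Q^2$ at $\alpha$ is at most $(2D)^{2D}/\alpha^\alpha$ in modulus. By (6),

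$$\|\chi^{(k)}\|_1\le\sqrt{J_k}\le(Ak)^ke^{m/2}.$$

As $(N+1)m\le4D$, each monomial contributes at most $(2eDA)^{2D}$. There are at most $\binom{2D+N}N\le2^{3D}$ monomials, which proves (5). ∎

### 6.2 Lipschitz Contract Scenario

#### 6.2.1 Parameter Selection

We choose the bandwidth $\Omega=\sqrt{DL/(82w)}$. The reference workers can reproduce every lower frequency almost exactly.

**Lemma 4.** *For $|\xi|\le\Omega$, some finite linear combination $p_\xi$ of complex exponentials satisfies*

$$|\mathbb E\,p_\xi(Y)-e^{i\xi\theta}|\le2^{1-D}\qquad\text{for all }\theta\in\mathbb R,\ v\in I^N.$$

*Proof.* Take $p_0=1$, and assume $\xi\ne0$. Every zero $t$ of $Q(-\xi^2,\cdot)$ has the form $t_j=z_j^2$ with $\sum_jz_j=i\xi$. For this $z$, we have $\mathbb Ee^{z\cdot Y}=e^{i\xi\theta}e^{t\cdot v}$. It therefore suffices to approximate $1$ on $I^N$ by combinations of these functions $e^{t\cdot v}$.

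Let $\mu$ be a complex measure on $I^N$, of total variation at most one, that annihilates them all. Then $H(t)=\int e^{t\cdot v}d\mu$ vanishes on the zero set of $Q(-\xi^2,\cdot)$. Up to sign, this polynomial is monic in $t_1$, and its roots $(i\xi-\sum_{j\ge2}\sigma_j\sqrt{t_j})^2$ are generically distinct. By Weierstrass division, it divides $H$.

Lemma 2 gives $|\int1\,d\mu|\le2^{-D}$. By the Hahn–Banach theorem, the distance from $1$ to the span is at most $2^{-D}$. ∎

#### 6.2.2 Analysis

**Theorem 2.** *For all $N$ above a threshold depending only on $a,b$, every contract that is $1$-Lipschitz in $\theta$ admits a mechanism with bias at most*

$$K\sqrt{\frac{w}{2^N\ln(N+1)}}.$$

*Proof.* We use $N+1$ reference workers, which only changes $K$. The extra datum $y_*$ serves to center the others.

Let $T=b\Omega$, and let $\tau$ be the triangular wave of period $4T$ that is the identity on $[-T,T]$. Define

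$$f(z)=\phi(x,y_*+\tau(z))-\phi(x,y_*).$$

This function is periodic, $1$-Lipschitz, and bounded by $T$. Convolve it with the probability density proportional to $(\sin(\Omega z/4)/z)^4$. That density has first absolute moment $K/\Omega$ and Fourier support $[-\Omega,\Omega]$. The result is a trigonometric polynomial $\sum_{|\xi|\le\Omega}d_\xi e^{i\xi z}$ within $K/\Omega$ of $f$. It has at most $2\Omega T$ nonzero frequencies, and $|d_\xi|\le T$. We pay

$$\phi(x,y_*)+\operatorname{Re}\sum_\xi d_\xi\,p_\xi(y_1-y_*,\dots,y_N-y_*).$$

Conditionally on $Y_*$, the centered data follow our model with ground truth $z=\theta-Y_*$. By Lemma 4, the conditional bias is at most

$$K/\Omega+4\Omega T^2\,2^{-D}+|z-\tau(z)|.$$

The last term is at most $2z^2/T$, so its expectation is at most $4/\Omega$. The middle term equals $4b^2\Omega^32^{-D}$, which is below $1/\Omega$ for large $N$. ∎

Absolute error already shows that this rate, including its logarithm, is optimal.

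**Theorem 3.** *For every $N\ge1$, every mechanism has bias at least*

$$\frac1K\sqrt{\frac{w}{2^N\ln(N+1)}}$$

*for the contract $-|x-\theta|$.*

*Proof.* Let the bias be $\epsilon<\infty$. Then $u=-\mathbb E\,p(0,Y)$ satisfies $\big|u-|\theta|\big|\le\epsilon$. Apply $(\partial_\theta^2+\sum_j\partial_{v_j})^D$ to the equation in Lemma 1. By (1),

$$\sum_{k=0}^{2D}\partial_\theta^{2(2D-k)}R_k(\partial_v)u=0.\tag{7}$$

Fix a nonzero even Schwartz function $\eta$ whose Fourier transform is nonnegative and supported in $2\le|\xi|\le3$. Define $\eta_k$ by $\hat\eta_k=(-\xi^2)^{-k}\hat\eta$, so that $\eta_k''=\eta_{k-1}$. The functions $\hat\eta_k$ and their first two derivatives are uniformly bounded, so $\|\eta_k\|_1\le K$. Also,

$$\int|\theta|\,\eta(\theta)\,d\theta=2\eta_1(0)\ne0.$$

Let $\psi=\chi^{\otimes N}$ and $\lambda=\sqrt{2K_0DL/w}$. Since $u$ grows at most linearly, we may test (7) against $\lambda^{1-4D}\eta_{2D}(\lambda\theta)\psi(v)$. This gives

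$$\sum_{k=0}^{2D}(-1)^k\lambda^{-2k}\iint u\;\lambda\eta_k(\lambda\theta)\,R_k(\partial)\psi\;d\theta\,dv=0.$$

Split $u$ into $|\theta|$ and $u-|\theta|$. The first part contributes only at $k=0$, because $\int R_k(\partial)\psi=0$ for $k\ge1$. Bounding the second part by (4), we find

$$\frac{2|\eta_1(0)|}\lambda\le K\epsilon\sum_k2^{-k}\le2K\epsilon.\qquad∎$$

### 6.3 Cost Reimbursement Scenario

#### 6.3.1 Parameter Selection

Call a mechanism *separate* if its expected payment depends on $v_0$ alone. By Lemma 1 for $N+1$ workers, the expected payments of separate mechanisms are exactly the polynomials $g(v_0)$ of degree less than $2D=2^N$. The identity extends to the endpoints of $I$ by dominated convergence.

Let $\varphi=-C'=c_1/\sqrt{2v_0}$. The Gauss–Radau rule on $I$ has nodes $a=\nu_1<\dots<\nu_D<b$ and positive weights $\pi_i$, and is exact through degree $2D-2$ [20]. Let $q$ be the polynomial of degree at most $2D-2$ that matches $\varphi$ at every node and $\varphi'$ at $\nu_2,\dots,\nu_D$. We select

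$$g(v_0)=C(b)+\int_{v_0}^bq.\tag{8}$$

A payment with this expectation is found by solving the finite linear system $\mathcal Ep=g$. With one more reference worker, Algorithm 1 gives one directly: if $g=\sum_kg_kv_0^k$, use the contract $\sum_kg_k\frac{k!}{(2k)!}(x-\theta)^{2k}$.

#### 6.3.2 Analysis

**Theorem 4.** *The choice (8) is robust and has the least overpayment among separate robust mechanisms. That overpayment is*

$$\mathrm{SEP}_N=\sum_{i=1}^D\pi_i\varphi(\nu_i)-c_1(\overline\delta-\underline\delta),$$

*and it satisfies $\mathrm{SEP}_N\ge c_1\rho^{2^N}$.*

*Proof.* For $z\in I$, the interpolation remainder is

$$q(z)-\varphi(z)=-\frac{\varphi^{(2D-1)}(z')}{(2D-1)!}\,(z-a)\prod_{i\ge2}(z-\nu_i)^2$$

for some $z'\in I$. Odd derivatives of $\varphi$ are negative, so this is positive away from the nodes. Hence $r=\int_{v_0}^b(q-\varphi)$ is nonnegative and strictly decreasing. Its maximum is $\mathrm{SEP}_N$, since the rule integrates $q$ exactly.

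Let $\tilde g$ be the expected payment of any separate robust mechanism. Then $-\tilde g'\ge\varphi$, and $\tilde g'$ has degree at most $2D-2$. Its overpayment is at least

$$\int_a^b(-\tilde g'-\varphi)=-\sum_i\pi_i\tilde g'(\nu_i)-\int_a^b\varphi\ge\mathrm{SEP}_N.$$

Finally,

$$|\varphi^{(2D-1)}|=C^{(2D)}\ge\frac{c_1}{\sqrt{2\pi}}\,\Gamma(2D-\tfrac12)\,b^{1/2-2D}\quad\text{on }I.\tag{9}$$

By the Korkin–Zolotarev theorem, a monic polynomial of degree $2D-1$ has $L^1(I)$ norm at least $4(w/4)^{2D}$. Integrating the remainder gives the last claim. ∎

For large $N$, the platform does strictly better by letting a worker's expected payment vary slightly with the others' effort.

**Theorem 5.** *For every $N\ge1$,*

$$c_1\Big(\frac{\rho_1}{\ln(N+1)}\Big)^{2^N}\le\mathrm{OPT}_N\le c_1\Big(\frac{\rho_2}{\ln(N+1)}\Big)^{2^N}.$$

*Proof.* **Lower bound.** We use only that $|r|\le\epsilon$. The expected payment $u=C+r$ is then bounded. Put $\Psi=\chi^{\otimes(N+1)}$, and test the equation of Lemma 1 for $N+1$ workers against $T^{-1}\beta(\theta/T)\Psi$.

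As $T\to\infty$, every term with a derivative in $\theta$ tends to zero. By (1), the remaining operator is $Q(\partial)^2$, which sends $C(v_0)$ to $C^{(2D)}(v_0)$. Therefore

$$\int C^{(2D)}\chi\le\epsilon\,\|Q(\partial)^2\Psi\|_1.$$

Now (5), (9), and Stirling's formula give $\epsilon\ge c_1(\rho_1/L)^{2D}$.

**Upper bound.** Let $\mathcal B$ be the space of continuous complex functions on $I^{N+1}$ with a continuous derivative in $v_0$. Give it the norm $\max(\|u\|_\infty,\|\partial_{v_0}u\|_\infty)$. Let $\mathcal K$ consist of the polynomials annihilated by $Q(\partial)^2$. By Lemma 1(ii) and (1), each real member of $\mathcal K$ is an expected payment, for all $\theta$ at once.

Let $\Lambda$ be a functional of norm at most one that annihilates $\mathcal K$. Consider the entire function

$$\hat\Lambda(s,t)=\Lambda(e^{sv_0+t\cdot v}).$$

Its homogeneous part $\hat\Lambda_k$ satisfies $\Lambda(u)=\hat\Lambda_k(\partial)u$ for every homogeneous polynomial $u$ of degree $k$. Under this pairing, multiplication by $Q^2$ is the transpose of $Q(\partial)^2$. Thus $Q^2$ divides every $\hat\Lambda_k$. The entire multiples of a polynomial are closed under locally uniform limits, so $\hat\Lambda/Q^2$ is entire.

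For $\lambda>0$, we have

$$|\hat\Lambda(-\lambda,t)|\le(1+\lambda)e^{-\lambda a}\max_{v\in I^N}|e^{t\cdot v}|.$$

Lemma 2 with $\kappa=2$ yields

$$|\Lambda(e^{-\lambda v_0})|\le(1+\lambda)e^{-\lambda a}\Big(\frac{41w\lambda}{DL}\Big)^{2D}.$$

The integral

$$\sqrt{v_0}=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\lambda v_0})\lambda^{-3/2}d\lambda$$

converges in $\mathcal B$, and $\Lambda(1)=0$. Hence, by Stirling's formula,

$$|\Lambda(C)|\le c_1\Big(\frac{41w}{DL}\Big)^{2D}\int_0^\infty(1+\lambda)\lambda^{2D-3/2}e^{-\lambda a}d\lambda\le c_1(\rho/L)^{2D}.$$

Put $\epsilon=2c_1(\rho/L)^{2D}$. By the Hahn–Banach theorem, and after taking real parts, some real $u\in\mathcal K$ is within $\epsilon$ of $C$ in $\mathcal B$. The function $u+\epsilon+2\epsilon(b-v_0)$ also belongs to $\mathcal K$. The corresponding utility lies in $[0,2\epsilon(1+w)]$ and has derivative at most $-\epsilon$ in $v_0$. This is a robust mechanism with the required overpayment. ∎

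The lower bound also applies to the Bayesian setting of [1] when the platform does not know the prior.

**Corollary 1.** *Suppose that $0\le\int r(\theta,v_0,v)\,dF^{\otimes N}(v)\le\epsilon$ for all $\theta$, all $v_0$, and every distribution $F$ on $I$. Then $\epsilon\ge c_1(\rho/L)^{2^N}$.*

*Proof.* Symmetrizing the payment over the reference workers preserves the hypothesis. For nonempty $B\subseteq\{1,\dots,N\}$, let $F_B$ be the empirical distribution of $(v_j)_{j\in B}$. Inclusion–exclusion gives

$$N!\,r(\theta,v_0,v)=\sum_B(-1)^{N-|B|}|B|^N\int r\,dF_B^{\otimes N}.$$

Thus $|r|\le(2e)^N\epsilon$, and the lower-bound argument of Theorem 5 applies. ∎

### 6.4 Summary of Parameterization

For one task, Theorems 2 and 3 determine the optimal bias, and Theorem 5 determines the optimal rate of overpayment.

The results extend to the case that [1] leaves open, in which effort varies across tasks. Let abilities vary across tasks as well, and let costs add. We can then pay task by task, so the upper bounds add. The lower bounds persist, because fixing the parameters of the other tasks turns their data into independent randomness.

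The answer changes if every worker is known to have exactly the same Gaussian noise level on two tasks. Following the complex-variable idea of [9, 11], regard her two readings as one complex number. Her error is rotation invariant, so

$$\mathbb E\big[Y_1^k\,\overline{Y_2}^{\,l}\big]=\theta^k\,\overline\theta^{\,l}.$$

Two reference workers then suffice for every polynomial contract. Approximating $C$ by polynomials in $C^1(I)$, and correcting as at the end of Theorem 5, makes the overpayment arbitrarily small.

Our guarantees have three limitations.

- They concern expectations. We do not bound the variance of payments or enforce their nonnegativity.
- The mechanisms of Theorems 1 and 4 are explicit, while those of Theorems 2 and 5 are obtained by duality.
- Theorems 4 and 5 use the strategy space of [1], which has neither misreports nor messages. A worker who knew and could announce her noise level could instead be offered a menu of tangent lines of $C$. Our mechanisms require nobody to know a noise level.

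## 7 Performance Evaluation

### 7.1 Baseline Methods

The first baseline inserts a truth discovery estimate $\hat\theta(Y)$ into the contract $-|x-\theta|$. At $x=\theta$, its bias is $\mathbb E|\hat\theta-\theta|$. The sample mean is minimax for equal Gaussian variances, so the worst-case bias is at least $\overline\delta\sqrt{2/(\pi N)}$ for every choice of $\hat\theta$. Theorem 2 improves on this exponentially.

The second baseline is Theseus, with all types admitted and the smallest slope allowed in [1]. It gives the most accurate type an expected utility of $c_1(\overline\delta-\underline\delta)^2/(2\underline\delta)$, however many workers participate. This equals $\mathrm{SEP}_1$, so Theseus corresponds to the one-node Radau rule.

### 7.2 Numerical Results

The table evaluates these overpayment formulas at $\underline\delta=1$, $\overline\delta=2$, and $c_1=1$.

| Reference workers $N$ | Theseus, with a known prior | Theorem 4, with no prior |
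|---|---|---|
| 1 | 0.5 | 0.5 |
| 2 | 0.5 | 0.0245 |
| 3 | 0.5 | 0.00017 |

## 8 Conclusion

We have determined how well $N$ reference workers of unknown quality can stand in for the ground truth of a sensing task. They reproduce exactly the contracts of degree below $2^N$, and they reproduce Lipschitz contracts with optimal bias $\Theta(1/\sqrt{2^N\log N})$. They also let a platform with no prior buy maximum effort at an optimal overpayment of $(\Theta(1)/\log N)^{2^N}$. The corresponding rates under a bound on payment variance remain open.
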